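# THE EXTRAGRADIENT ALGORITHM WITHOUT CYCLIC MONOTONICITY: DESCENT PROPERTY, SHARP RATE AND ADMISSIBLE STEPS

Claude

*Autonomous unpublished manuscript*

MSC 47H05, 47H06, 47J25, 65K15

**Abstract.** The extragradient algorithm is studied for solvable inclusions $0\in Ax+Bx$ in a Hilbert space, with $A$ monotone and $L$-Lipschitz and $B$ maximal monotone. A constant step depending on $N$ gives a residual of order $N^{-1/4}$ at the $N$-th iterate, and no choice of positive steps improves this order in the worst case. For $\sigma$-angle-bounded $B$, $\sigma\ge1$, and steps at most $1/L$, the optimal order is $\min\{\sqrt{\sigma/N},N^{-1/4}\}$. Nonincreasing steps $\lambda_n$ give weak convergence to a solution of every such problem in $\ell_2$ if and only if $\sum\lambda_n^2=\infty$ and $\sum\lambda_n^4<\infty$. With steps depending on $N$, the order $N^{-1/4}$ is also obtained for accretive inclusions in any Banach space, and the order $\sqrt{\ln N/N}$ for Lipschitz accretive equations in 2-uniformly smooth spaces.

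**Keywords:** monotone inclusion, variational inequality, extragradient algorithm, descent property, angle-bounded operator, accretive operator, rate of convergence.

## 1. Introduction

Equilibrium models, saddle-point problems and optimality systems often take the form of an inclusion $0\in Ax+Bx$ with two monotone operators [1, 2]. The first is Lipschitz continuous and is evaluated directly, while the second is accessed through its resolvent. A variational inequality is the case where $B$ is a normal cone.

The classical method for variational inequalities is Korpelevich's extragradient algorithm [3]. Its modifications by Tseng [4] and by Malitsky and Tam [5] converge for every maximal monotone $B$. The original algorithm also makes sense for every such $B$, but its theory covers much less. Monteiro and Svaiter [6] treated subdifferentials, and Tran-Dinh [7] treated 3-cyclically monotone operators.

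For variational inequalities, the residual of the last iterate has the sharp order $N^{-1/2}$ [8–10]. The upper bounds in [9, 10] rest on a descent property: a suitable residual never increases. Kovalenko and Goncharenko [11] gave a short proof of a descent inequality for all steps below $1/L$ and asked for similar results in Banach spaces. Upadhyaya, Latafat and Giselsson [12] obtained the same inequality for subdifferentials and noted that 3-cyclic monotonicity suffices. They also showed by an example that both descent and convergence can fail for a general maximal monotone $B$.

The aim of this paper is to determine what the algorithm does when cyclic monotonicity is weakened or dropped. We find the order of its best worst-case rate (Theorems 2 and 3) and describe all nonincreasing step sequences for which it always converges (Theorem 4). We then prove last-iterate estimates for accretive operators in Banach spaces (Theorem 5).

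To our knowledge, no convergence rate or step criterion was known for this algorithm under monotonicity alone.

## 2. Preliminaries and problem statement

Let $H$ be a real Hilbert space. We study the problem

$$\text{find } x\in H:\quad 0\in Ax+Bx. \tag{1}$$

Its solution set is denoted by $S$. Until Section 7 we suppose that:

- $A:H\to H$ is monotone and Lipschitz continuous with constant $L>0$;
- $B:H\rightrightarrows H$ is maximal monotone.

Then $A+B$ is maximal monotone, and the resolvents $J_\lambda=(I+\lambda B)^{-1}$ are nonexpansive [2]. For $x_0\in H$ and steps $\lambda_n>0$, the extragradient algorithm is

$$\begin{cases} y_n=J_{\lambda_n}(x_n-\lambda_nAx_n),\\ x_{n+1}=J_{\lambda_n}(x_n-\lambda_nAy_n).\end{cases} \tag{2}$$

Accuracy is measured by

$$\operatorname{res}(x)=\operatorname{dist}(0,Ax+Bx).$$

This quantity dominates the natural residual $\|x-J_\lambda(x-\lambda Ax)\|/\lambda$. For a normal cone it is the tangent residual of [10].

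Let $\sigma\ge1$. Following Brezis and Browder [13], $B$ is called *$\sigma$-angle-bounded* if

$$\langle a-b,\,y-z\rangle\le\sigma\langle a-c,\,x-z\rangle\quad\text{whenever } a\in Bx,\ b\in By,\ c\in Bz. \tag{3}$$

For $\sigma=1$ this is 3-cyclic monotonicity. Condition (3) is preserved by sums, and it holds with a finite $\sigma$ for every strongly monotone Lipschitz operator. It fails for every nonzero skew linear operator, such as the operator of a bilinear game. We write $\sigma=\infty$ when (3) is not assumed, and put

$$\theta=\frac{2\sigma-1}{\sigma^2}\in\Big[\frac1\sigma,1\Big],\qquad \theta=0\ \text{ for }\sigma=\infty.$$

For $\sigma=1$, $S\neq\emptyset$ and a constant step below $1/L$, it is known that $\operatorname{res}(x_N)=O(N^{-1/2})$ [7, 10, 12]. The descent proof in [11] uses the case $\sigma=1$ of (3) when it adds three projection inequalities. We ask what holds for $1<\sigma\le\infty$.

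The algorithm produces the elements

$$\bar b_n=\frac{x_n-y_n}{\lambda_n}-Ax_n\in By_n,\qquad b_{n+1}=\frac{x_n-x_{n+1}}{\lambda_n}-Ay_n\in Bx_{n+1}.$$

For $n\ge1$ put $w_n=Ax_n+b_n$, so that $\operatorname{res}(x_n)\le\|w_n\|$. Within one iteration we write $\lambda=\lambda_n$, $\varepsilon=\lambda L$ and

$$u=x_n-y_n,\quad v=x_n-x_{n+1},\quad e=x_{n+1}-y_n=u-v,\quad \eta=\lambda(Ax_{n+1}-Ay_n).$$

Since $J_\lambda$ is nonexpansive,

$$\lambda w_{n+1}=v+\eta,\qquad \|e\|\le\varepsilon\|u\|,\qquad \|\eta\|\le\varepsilon\|e\|. \tag{4}$$

For $n\ge1$, the identity $x_n=J_\lambda(x_n+\lambda b_n)$ also gives $\|u\|\le\lambda\|w_n\|$.

## 3. A descent property for monotone inclusions

Let $n\ge1$ and $g=\lambda w_n-v$. Then $g-\eta=\lambda(w_n-w_{n+1})$. By (4) and the monotonicity of $A$,

$$\begin{aligned}\lambda^2\|w_n\|^2-\lambda^2\|w_{n+1}\|^2&=2\langle g-\eta,v\rangle+\|g\|^2-\|\eta\|^2\\ &\ge2\lambda\langle b_n-b_{n+1},v\rangle+\|g\|^2-\varepsilon^2\|e\|^2.\end{aligned} \tag{5}$$

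The last inner product is nonnegative. If $\sigma<\infty$, apply (3) to $(x,y,z)=(x_n,y_n,x_{n+1})$. As $\lambda(b_n-\bar b_n)=g-e$, this gives

$$\sigma\lambda\langle b_n-b_{n+1},v\rangle\ge\|e\|^2-\langle g,e\rangle .$$

The right-hand side of (5) is then at least $\|g-e/\sigma\|^2+(\theta-\varepsilon^2)\|e\|^2$. Together with $\|e\|\le\varepsilon\lambda\|w_n\|$, this proves the following.

**Theorem 1.** *Let $B$ be $\sigma$-angle-bounded, $1\le\sigma\le\infty$. For arbitrary positive steps and all $n\ge1$, algorithm (2) satisfies*

$$\lambda_n^2\|w_{n+1}\|^2\le\lambda_n^2\|w_n\|^2-(\theta-\lambda_n^2L^2)\|x_{n+1}-y_n\|^2. \tag{6}$$

*In particular, for every maximal monotone $B$,*

$$\|w_{n+1}\|^2\le(1+\lambda_n^4L^4)\|w_n\|^2. \tag{7}$$

**Remark 1.** Theorem 1 does not require a solution to exist. For $B=0$ and $\sigma=1$, inequality (6) is Theorem 2 of [11]. The fourth power in (7) is the source of the exponent $1/4$ below.

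## 4. Last-iterate convergence for monotone inclusions

Fix $z\in S$. First let $B$ be arbitrary and $\varepsilon\le1/3$. By (4),

$$\lambda\|w_{n+1}\|\ge(1-\varepsilon-\varepsilon^2)\|u\|\ge\tfrac59\|u\|.$$

Hence $\|\eta\|\le\delta\lambda\|w_{n+1}\|$ with $\delta=\frac95\varepsilon^2\le\frac15$. Since $\langle w_{n+1},x_{n+1}-z\rangle\ge0$, the Cauchy–Schwarz inequality gives

$$\|x_{n+1}-z\|^2+\lambda^2\|w_{n+1}\|^2\le\|x_n-z+\eta\|^2\le\frac{\|x_n-z\|^2}{1-2\delta^2}+\frac{\lambda^2}{2}\|w_{n+1}\|^2 .$$

Therefore

$$\|x_{n+1}-z\|^2\le(1+8\lambda_n^4L^4)\|x_n-z\|^2-\tfrac12\lambda_n^2\|w_{n+1}\|^2. \tag{8}$$

This way of absorbing a relative error is known for the inexact proximal point method [14]. Put

$$s_n=\sum_{k<n}\lambda_k^2,\qquad V_0=\|x_0-z\|^2,\qquad V_n=\|x_n-z\|^2+\tfrac12s_n\|w_n\|^2 .$$

Inequalities (7) and (8) yield

$$V_{n+1}\le(1+8\lambda_n^4L^4)V_n. \tag{9}$$

Now let $\sigma<\infty$ and $\varepsilon^2<\theta$. Use the monotonicity of $A$, and then (3) for the ordered triple $(x_{n+1},z,y_n)$ with $-Az\in Bz$:

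$$\langle v,y_n-z\rangle\ge\lambda\langle b_{n+1}+Az,y_n-z\rangle\ge-\sigma\lambda\langle b_{n+1}-\bar b_n,e\rangle\ge\sigma\big(\|e\|^2-\varepsilon\|u\|\|e\|\big).$$

The last step uses $\lambda(b_{n+1}-\bar b_n)=\lambda(Ax_n-Ay_n)-e$. Consequently,

$$\begin{aligned}\|x_n-z\|^2-\|x_{n+1}-z\|^2&=2\langle v,y_n-z\rangle+\|u\|^2-\|e\|^2\\ &\ge\|u\|^2+(2\sigma-1)\|e\|^2-2\sigma\varepsilon\|u\|\|e\|\\ &\ge(1-\varepsilon^2/\theta)\|u\|^2\ge\tfrac19(1-\varepsilon^2/\theta)\lambda^2\|w_{n+1}\|^2,\end{aligned} \tag{10}$$

because $\lambda\|w_{n+1}\|\le3\|u\|$ by (4). Iterating (9) gives part (a) of the next theorem. Summing (10) and using (6) gives part (b).

**Theorem 2.** *Let $S\ne\emptyset$, $D=\operatorname{dist}(x_0,S)$ and $N\ge1$.*

*(a) For every maximal monotone $B$ and steps $\lambda_n\le1/(3L)$,*

$$\operatorname{res}(x_N)^2\le\|w_N\|^2\le\frac{2D^2}{\sum_{n<N}\lambda_n^2}\exp\Big(8L^4\sum_{n<N}\lambda_n^4\Big).$$

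*The constant step $\lambda=N^{-1/4}/(3L)$ gives $\operatorname{res}(x_N)\le5LDN^{-1/4}$.*

*(b) If $B$ is $\sigma$-angle-bounded with $\sigma<\infty$, and the step is a constant $\lambda<\sqrt\theta/L$, then*

$$\operatorname{res}(x_N)^2\le\|w_N\|^2\le\frac{9D^2}{(1-\lambda^2L^2/\theta)\lambda^2N}.$$

*The step $\lambda=\sqrt{\theta/2}/L$ gives $\operatorname{res}(x_N)\le6LD\sqrt{\sigma/N}$.*

**Remark 2.** If $N$ is not known in advance, the steps $\lambda_n=(3L)^{-1}(n+3)^{-1/4}\ln^{-1/2}(n+3)$ in (a) give the order $N^{-1/4}\sqrt{\ln N}$.

## 5. Lower bounds for arbitrary step rules

In the next theorem the problem is fixed before the steps are chosen. The bounds therefore cover adaptive rules and line searches, even those with full knowledge of $A$ and $B$.

**Theorem 3.** *Let $L,D>0$ and $N\ge1$. In each case below there is a linear problem (1) with $\|A\|\le L$ and $S=\{0\}$, and a point $x_0$ with $\|x_0\|=D$, having the stated property.*

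*(a) The space is $\mathbb R^4$, both operators are skew, and for all positive steps*

$$\min_{n\le N}\operatorname{res}(x_n)\ge\tfrac{\sqrt3}{2}\,LDN^{-1/4}.$$

*(b) For a given $\sigma\in[1,\infty)$, the space has dimension at most six, $B$ is $\sigma$-angle-bounded, and for all steps in $(0,1/L]$*

$$\operatorname{res}(x_N)\ge c\,LD\min\{\sqrt{\sigma/N},\,N^{-1/4}\},$$

*where $c>0$ is an absolute constant.*

*Proof.* By scaling, we may choose convenient values of $L$ and $D$. Complex spaces are regarded as real Hilbert spaces.

(a) Let $L=1$, $0<\omega\le1$ and $\beta=1/\omega-\omega$. On $\mathbb C^2$ put

$$A(\xi,\zeta)=i(\zeta,\xi),\qquad B(\xi,\zeta)=(0,i\beta\zeta),\qquad p=(1,-\omega).$$

The operator $A+B$ is invertible, and $(A+B)p=-i\omega p$. One iteration from $p$ with step $\lambda$ gives

$$y=\Big(1+i\lambda\omega,\ -\frac{\omega+i\lambda}{1+i\lambda\beta}\Big),\qquad x^+=G(\lambda)p,\qquad G(\lambda)=\frac{1-\lambda^2+i\lambda/\omega}{1+i\lambda\beta}.$$

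Thus the line $\mathbb Cp$ is invariant for every step, and

$$|G(\lambda)|^2=1+\frac{\lambda^2(\lambda^2-\omega^2)}{1+\lambda^2\beta^2}\ge1-\frac{\omega^4}{4}. \tag{11}$$

Take $x_0=p$ and $\omega=N^{-1/4}$. For $n\le N$ we get $\|x_n\|^2\ge\frac34\|x_0\|^2$, while $\operatorname{res}(x_n)=\omega\|x_n\|$.

(b) Let $L=2$, so that $\lambda_n\le1/2$. We combine two blocks. The first fails to decay when the steps are short, and the second when they are long.

*First block.* On $\mathbb C$ take $A=i\nu$ with $0<\nu\le1$, $B=0$ and $x_0=1$. One iteration multiplies $|x|^2$ by $1-\lambda^2\nu^2+\lambda^4\nu^4$. Hence

$$\operatorname{res}(x_N)^2\ge\nu^2(1-\nu^2s_N). \tag{12}$$

*Second block.* Let $0<\omega\le\omega_0$, where $\omega_0\le1$ is a sufficiently small absolute constant. On $\mathbb C^2$ put

$$A(\xi,\zeta)=(i\omega\xi+\zeta,\,-\xi),\qquad B(\xi,\zeta)=\Big(\omega^3\xi-\zeta,\ \xi+\frac{1-i}{20\omega}\zeta\Big).$$

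Then $A$ is skew and $\|A\|\le2$. The sum $A+B$ is diagonal and invertible, with first entry $\mu=\omega^3+i\omega$.

The symmetric part of $B$ is $Q=\operatorname{diag}(\omega^3,1/(20\omega))$, and

$$\|Q^{-1/2}BQ^{-1/2}\|\le\sqrt2+\sqrt{20}/\omega\le6/\omega.$$

Writing $\|h\|_Q^2=\langle Qh,h\rangle$, we obtain for all $h,d$

$$\langle Bh,d-h\rangle\le\frac6\omega\|h\|_Q\|d\|_Q-\|h\|_Q^2\le\frac9{\omega^2}\langle Bd,d\rangle .$$

So $B$ is $(9/\omega^2)$-angle-bounded.

Consider an iteration from $x=(1,\zeta)$ with $|\zeta|\le\omega^2$. Put

$$t=\frac{\lambda}{20\omega},\qquad R=\frac1{1+t-it},\qquad \rho=\frac1{1+\lambda\omega^3}.$$

In coordinates, the equations $(I+\lambda B)u=\lambda(A+B)x$ and $(I+\lambda B)e=\lambda Au$ read

$$\begin{aligned}u_1&=\lambda\rho(\mu+u_2),& u_2&=(1-R)\zeta-\lambda Ru_1,\\ e_1&=\lambda\rho(e_2+u_2+i\omega u_1),& e_2&=-\lambda R(u_1+e_1).\end{aligned}$$

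We have $|1-R|\le1$ and $\lambda|R|\le20\omega$. With absolute constants in $O(\cdot)$, the first line gives $u_2=O(\omega^2)$ and $u_1=i\lambda\omega+O(\lambda\omega^2)$. The second then gives $e_1=O(\lambda\omega^2)$.

The new point $x-u+e$ has coordinates

$$\xi^+=\rho(1-i\lambda\omega+i\lambda\omega u_1+\lambda e_2),\qquad \zeta^+=R(\zeta-\lambda e_1).$$

Substituting the estimates and using $\lambda=20\omega t$, we find

$$\operatorname{Re}\xi^+=\rho\Big(1+\lambda^2\omega^2\Big[\frac{20t^2}{(1+t)^2+t^2}-1+O(\omega)\Big]\Big),$$

$$|\zeta^+|\le\omega^2\,\frac{1+O(\omega)t}{1+t}\le\omega^2\Big(1-\frac{\min\{t,1\}}4\Big).$$

If $t\ge1$, the square bracket is at least $3-O(\omega)$ and $\lambda\omega^3\le\lambda^2\omega^2/20$, so $\ln|\xi^+|\ge\lambda^2\omega^2$. If $t<1$, then $|\xi^+|\ge1-O(\omega^4t)$ and $\lambda^2\omega^2\le400\omega^4$. In both cases, for an absolute constant $C_0\ge1$,

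$$|\zeta^+|\le\omega^2|\xi^+|,\qquad \ln|\xi^+|\ge\lambda^2\omega^2-C_0\omega^4.$$

By complex linearity, these bounds can be iterated from $x_0=(1,0)$. They give

$$\operatorname{res}(x_N)\ge\omega|\xi_N|\ge\omega\exp(\omega^2s_N-C_0\omega^4N). \tag{13}$$

*Combining the blocks.* Put $\sigma'=\min\{\sigma,\sqrt N\}$. We need a bound of order $\sqrt{\sigma'/N}$. If $\sigma'<9/\omega_0^2$, the first block with $\nu=N^{-1/2}$ suffices, by (12).

Otherwise take the direct sum of the blocks with $\omega=3/\sqrt{\sigma'}$ and $\nu^2=1/(2C_0\omega^2N)$. Its operator $B$ is $\sigma'$-angle-bounded, hence $\sigma$-angle-bounded. If $s_N\le C_0\omega^2N$, then (12) gives $\operatorname{res}(x_N)^2\ge\sigma'/(36C_0N)$. If $s_N>C_0\omega^2N$, then (13) gives $\operatorname{res}(x_N)\ge3/\sqrt{\sigma'}\ge3\sqrt{\sigma'/N}$. □

**Remark 3.** By (11) with $\omega<\lambda$, every constant step leads to geometric divergence on some problem in $\mathbb R^4$. By (13), the step restriction in Theorem 2(b) has the correct order $\sigma^{-1/2}/L$ as $\sigma\to\infty$.

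## 6. A convergence criterion for nonincreasing steps

For the proximal point method, which is the case $A=0$, Brezis and Lions [15] proved convergence under $\sum\lambda_n^2=\infty$. The extragradient algorithm needs exactly one more condition.

**Theorem 4.** *Let $L>0$ and let $(\lambda_n)$ be positive and nonincreasing. The following are equivalent:*

*(i) for every solvable problem (1) in $H=\ell_2$ with Lipschitz constant $L$, and every $x_0$, the sequence $(x_n)$ converges weakly to a solution;*

*(ii) $\sum_n\lambda_n^2=\infty$ and $\sum_n\lambda_n^4<\infty$.*

*If $\sum_n\lambda_n^4=\infty$, there are a solvable problem and a starting point for which $\|x_n\|\to\infty$. Condition (ii) is sufficient in every Hilbert space, even for nonmonotone steps.*

*Proof.* Assume (ii). After discarding finitely many iterations, $\lambda_n\le1/(3L)$. By (8), $\|x_n-z\|$ converges for each $z\in S$, and $w_n\to0$ by Theorem 2(a). Since $A+B$ is maximal monotone, all weak cluster points lie in $S$. Opial's lemma [2] gives weak convergence.

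If $\sum\lambda_n^2<\infty$, take $A=0$ and $Bx=ix$ on $\ell_2(\mathbb C)$. Then $S=\{0\}$, and the orbit of $x_0\neq0$ stays in the plane $\mathbb Cx_0$. It is bounded away from zero, because $\|x_n\|^2=\|x_0\|^2\prod_{k<n}(1+\lambda_k^2)^{-1}$.

It remains to treat $\sum\lambda_n^4=\infty$. Multiplying both operators by a small number is equivalent to multiplying the steps by it. We may therefore assume $L=1$ and $\lambda_0\le1/100$. The example uses a cone to turn slow rotations into a drift in one fixed direction.

*Step 1: the problem.* Let $Y=\ell_2(\mathbb C)\times\mathbb R$, with elements $h=(h',h'')$. Define

$$K=\{h\in Y:\|h'\|\le h''\},\qquad Mh=\big((i2^{-k}h'_k)_{k\ge0},\,0\big).$$

On $H=Y\times Y$ put

$$A(\xi,\zeta)=(\zeta,-\xi),\qquad B(\xi,\zeta)=(M\xi-\zeta,\ \xi+\zeta+N_K\zeta),$$

where $N_K$ is the normal cone of $K$. The operator $A$ is skew with norm 1. The operator $B$ is the sum of a bounded monotone linear operator and a normal cone, so it is maximal monotone. Also $0\in S$.

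Write $x_n=(\xi_n,\zeta_n)$ and $y_n=(\bar\xi_n,\bar\zeta_n)$. Start from $\xi_0=(a,0)$ and $\zeta_0=0$, where the nonnegative sequence $a\in\ell_2$ will be chosen in Step 5.

Let $R_1=(I+\lambda M)^{-1}$ and $R_2=P_K/(1+\lambda)$, where $P_K$ is the metric projection. With $u=(u_1,u_2)$ and $e=(e_1,e_2)$, one iteration satisfies

$$\begin{aligned}\bar\xi&=R_1(\xi-\lambda u_2),&\bar\zeta&=R_2(\zeta+\lambda u_1),\\ \xi^+&=R_1(\xi+\lambda e_2),&\zeta^+&=R_2(\zeta-\lambda e_1).\end{aligned} \tag{14}$$

In particular,

$$u_1=\lambda R_1(M\xi+u_2),\qquad e_1=\lambda R_1(e_2+u_2). \tag{15}$$

The projection $P_Kh$ equals $h$ on $K$, equals $0$ on $-K$, and equals $\frac12(\|h'\|+h'')(h'/\|h'\|,1)$ elsewhere. Thus $(P_Kh)'$ is a multiple of $h'$ with a factor in $[0,1]$, and

$$(P_Kh)''\ge\tfrac12(\|h'\|+h''). \tag{16}$$

*Step 2: the second component is small.* Let $|h|$ denote either $\|h\|$ or the modulus of one fixed coordinate $h'_k$. In both cases $|R_1h|\le|h|$ and $|R_2h|\le|h|/(1+\lambda)$. By (14) and (15),

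$$(1+\lambda)|\bar\zeta|\le|\zeta|+\lambda^2(|M\xi|+|\zeta|+|\bar\zeta|),$$

so $|\bar\zeta|\le|\zeta|+\lambda^2|M\xi|$. Using this bound in the same way for $\zeta^+$, we get

$$(1+\lambda)|\zeta^+|\le|\zeta|+\lambda^2(|\zeta^+|+3|\zeta|)+2\lambda^4|M\xi|. \tag{17}$$

Put

$$T_N=\sum_{n<N}\lambda_n^3|M\xi_n|,\qquad Z_N=\sum_{n<N}\lambda_n|\zeta_{n+1}|.$$

The steps are nonincreasing and $\zeta_0=0$, so $\sum_{n<N}\lambda_n|\zeta_n|\le Z_N$. Summing (17) gives $(1-4\lambda_0)Z_N\le2\lambda_0T_N$. Hence

$$Z_N\le\frac{T_N}{48},\qquad \sum_{n<N}\lambda_n|\zeta_n-\bar\zeta_n|\le2T_N,\qquad \sum_{n<N}\lambda_n|\zeta_{n+1}-\bar\zeta_n|\le2T_N. \tag{18}$$

*Step 3: the drift.* Here $|\cdot|$ is the full norm. Use (16), the inclusion $\zeta\in K$, and then (15) with $\|M\|=1$:

$$\lambda\bar\zeta''\ge\frac{\lambda^2(\|u_1'\|+u_1'')}{2(1+\lambda)}\ge\frac{\lambda^3\|M\xi\|}{2(1+\lambda)^2}-\lambda^3\|u_2\|.$$

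By (14), $\xi''_{n+1}-\xi''_n=\lambda_n(\zeta''_{n+1}-\bar\zeta''_n)$. Summation and (18) give

$$-\xi''_N\ge\Big(0.49-2\lambda_0^2-\frac1{48}\Big)T_N\ge\frac13\sum_{n<N}\lambda_n^3\|M\xi_n\|. \tag{19}$$

*Step 4: slow coordinates persist.* Let $q_N=\sum_{n<N}\lambda_n^3$, and let $k(N)$ be the least $k\ge0$ with

$$2^k\ge8\max\{q_N,\sqrt{s_N}\}.$$

Now let $|\cdot|$ be the modulus of coordinate $k=k(N)$, and put $m=\max_{n\le N}|\xi_n|$. Then $T_N\le m/8$. By (18), the terms $\lambda e_2$ in (14) have total modulus at most $m/4$. Hence $m\le a_k+m/4$, that is, $m\le\frac43a_k$.

In this coordinate, the product of the first $N$ operators $R_1$ has modulus at least $\exp(-4^{-k}s_N/2)\ge5/6$. Therefore $|\xi_N|\ge\frac56a_k-\frac13a_k$, and

$$\|M\xi_N\|\ge\tfrac12\,2^{-k(N)}a_{k(N)}. \tag{20}$$

*Step 5: the choice of $a$.* Since $q_n\to\infty$, the sets $I_k=\{n:k(n)=k\}$ are finite. Put

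$$c_k=2^{-k}\sum_{n\in I_k}\lambda_n^3,\qquad d_k=\sum_{l\le k}2^{l-k}c_l.$$

Suppose $(c_k)\in\ell_2$. Then $(d_k)\in\ell_2$, as a convolution with a summable sequence. For $n\in I_k$ with $k\ge1$ we have

$$q_n\le2^kd_k,\qquad \max\{q_n,\sqrt{s_n}\}>2^k/16.$$

For large $k$ this forces $s_n>4^k/256$. Since the steps are nonincreasing, $\lambda_n\le q_n/s_n\le256\cdot2^{-k}d_k$. Thus $\sum_{n\in I_k}\lambda_n^4\le256c_kd_k$ for large $k$, which contradicts $\sum\lambda_n^4=\infty$.

So $(c_k)\notin\ell_2$, and there is a nonnegative $a\in\ell_2$ with $\sum a_kc_k=\infty$. By (20), $\sum\lambda_n^3\|M\xi_n\|=\infty$. By (19), $\|x_N\|\to\infty$. □

**Remark 4.** The steps $\lambda_n=\lambda_0(n+1)^{-\alpha}$, $\alpha\ge0$, solve all problems of Theorem 4 exactly when $1/4<\alpha\le1/2$.

## 7. Last-iterate convergence in Banach spaces

Let $X$ be a real Banach space. An operator $F:X\rightrightarrows X$ is *accretive* if

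$$\|x-y\|\le\|x-y+t(a-b)\|\quad\text{for all } t>0,\ a\in Fx,\ b\in Fy.$$

It is *$m$-accretive* if, in addition, $I+tF$ is onto for all $t>0$. In this section we suppose that:

- $A:X\to X$ is $L$-Lipschitz and $B$ is $m$-accretive;
- $A+B$ is accretive.

This setting includes the variational inequalities of [16], with a Lipschitz accretive $A$, on sunny nonexpansive retracts of smooth spaces. There $J_\lambda$ is the retraction. Relations (4) remain valid.

The space is *2-uniformly smooth with constant $\kappa\ge1$* if its normalized duality mapping $j$ is single-valued and

$$\|x+h\|^2\le\|x\|^2+2\langle h,j(x)\rangle+\kappa\|h\|^2\quad\text{for all } x,h. \tag{21}$$

For $L_p$ with $2\le p<\infty$ one can take $\kappa=p-1$ [17].

In place of descent we compare all pairs of iterates. Two-index recursions of this kind come from nonlinear semigroup theory [18]. Their analysis by random walks is known for the Krasnosel'skii–Mann iteration [19, 20].

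**Theorem 5.** *Let $z$ solve (1) in $X$, let $D=\|x_0-z\|$ and $N\ge1$. Suppose that the step $\lambda$ is constant and that one of the following holds:*

*(a) $\lambda L\le\frac19N^{-1/4}$;*

*(b) $B=0$, $X$ satisfies (21), and $\lambda L\le\dfrac1{40\sqrt{\kappa(1+\ln N)}}$.*

*Then*

$$\operatorname{res}(x_N)\le\frac{21D}{\lambda\sqrt N}.$$

*Proof.* Put

$$\rho_n=\|x_n-x_{n-1}\|,\qquad \Lambda=\max_{1\le n\le N}\sqrt n\,\rho_n,\qquad \Delta=\operatorname{diam}\{x_0,\dots,x_N\}.$$

Let $e_n,\eta_n$ be the vectors $e,\eta$ of iteration $n$. By (4), $\|e_{n-1}\|\le2\varepsilon\rho_n$ and $\|\eta_{n-1}\|\le2\varepsilon^2\rho_n$.

We first show that, for $k\ge0$, $l\ge1$ and $k+l\le N$,

$$\rho_{k+l}\le\frac{\Delta}{\sqrt l}+\frac r2,\qquad r=\max_{k<n\le k+l}\rho_n. \tag{22}$$

Renumber the iterates so that $k=0$. Let $d(m,n)=\|x_m-x_n\|$ for $0\le m\le n\le l$. For a function $f$ of two indices and $1\le m<n$, write

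$$\bar f(m,n)=\tfrac12\big(f(m-1,n)+f(m,n-1)\big).$$

The function

$$\pi(m,n)=2^{1-m-n}\sum_{i=m}^{n-1}\binom{m+n-1}{i}$$

satisfies $\pi(n,n)=0$ and $\pi(0,n)=1$ for $n\ge1$, and we set $\pi(0,0)=0$. Pascal's rule gives $\bar\pi=\pi$. Moreover, $\pi(m,m+1)=4^{-m}\binom{2m}m\le(m+1)^{-1/2}$.

*Case (a).* Apply the accretivity of $A+B$ with $t=\lambda/2$ to $(x_m,w_m)$ and $(x_n,w_n)$. By (4), this gives $d\le\bar d+2\varepsilon^2r$. The nonnegative function

$$E(m,n)=n-m+2\sum_{i=1}^m\pi(m-i,n-i)$$

satisfies $E-\bar E=2-\pi(0,n-m-1)\ge1$. Induction on $m+n$, with the trivial boundary cases $m=0$ and $m=n$, yields

$$d\le\Delta\pi+2\varepsilon^2rE.$$

Since $E(l-1,l)\le4\sqrt l$ and $8\varepsilon^2\sqrt N\le1/10$, inequality (22) follows.

*Case (b).* If $\langle a,j(y)\rangle\ge0$, then (21) and the convexity of $\|\cdot\|^2$ give

$$\|y+h\|^2\le\|y+h+a\|^2+\kappa\|h\|^2. \tag{23}$$

Take $y=y_{m-1}-y_{n-1}$, $h=e_{m-1}-e_{n-1}$ and $a=\frac\lambda2(Ay_{m-1}-Ay_{n-1})$. Then

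$$d^2\le\bar d^{\,2}+16\kappa\varepsilon^2r^2.$$

Let $h_N=\sum_{i=1}^N1/i\le1+\ln N$, and define

$$\psi(s)=\frac s4+\frac1{4h_N}\sum_{i=1}^N\frac{\min\{i,s\}}i,\qquad f(m,n)=\Delta\pi(m,n)+r\psi(n-m).$$

For $s=n-m$ we have $\bar f\ge rs/4$ and $f-\bar f=r/(8h_Ns)$. Hence

$$f^2-\bar f^{\,2}\ge\frac{r^2}{16h_N}\ge16\kappa\varepsilon^2r^2.$$

The same induction gives $d\le f$. As $\psi(1)=1/2$, we again obtain (22).

*Conclusion.* Return to the original numbering. For each $n\le N$, use (22) with $k=\lfloor n/2\rfloor$ and $l=n-k$. This gives $\Lambda\le\sqrt2\Delta+\Lambda/\sqrt2$, so $\Lambda\le5\Delta$.

In case (a), accretivity gives $\|x_{n+1}-z\|\le\|x_n-z\|+\|\eta_n\|$. Hence $\Delta\le2D+8\varepsilon^2\sqrt N\Lambda$.

In case (b), use (23) with $y=y_n-z$, $h=e_n$ and $a=\lambda Ay_n$. It gives $\|x_{n+1}-z\|^2\le\|x_n-z\|^2+\kappa\|e_n\|^2$. Hence $\Delta\le2D+4\varepsilon\sqrt{\kappa h_N}\,\Lambda$.

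In both cases $\Delta\le2D+\Lambda/10$, and so $\Lambda\le20D$. Finally,

$$\lambda\|w_N\|\le(1+2\varepsilon^2)\rho_N\le21D/\sqrt N.\qquad\square$$

**Remark 5.** The largest step in (a) gives the order $LDN^{-1/4}$ in every Banach space. By Theorem 3(a), this is optimal for the class of problems considered here. The largest step in (b) gives the order $LD\sqrt{\kappa(1+\ln N)/N}$. Thus the Hilbert-space rate of [11, Theorem 3] holds, up to a factor $\sqrt{\ln N}$, for accretive equations in $L_p$, $2\le p<\infty$.

## 8. Conclusions

For a general monotone inclusion in a Hilbert space, the descent property of the extragradient algorithm holds up to the factor $1+\lambda^4L^4$. This defect determines the behaviour of the method. Its optimal worst-case residual has order $N^{-1/4}$, and the nonincreasing step sequences that always give convergence are exactly those in $\ell_4\setminus\ell_2$.

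Angle-boundedness of $B$ restores descent for $\lambda L\le\sqrt{2\sigma-1}/\sigma$. For steps at most $1/L$, the optimal order then becomes $\min\{\sqrt{\sigma/N},N^{-1/4}\}$. The lower bounds concern the iterates of algorithm (2), and do not apply to other splitting methods such as those of [4, 5].

Theorem 5 gives last-iterate estimates for accretive operators in Banach spaces. We do not know whether the logarithm in part (b) can be removed, or whether the exponent $1/2$ holds for equations in $L_p$ with $1<p<2$.
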